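# Team Grouping in Well-Connected Social Networks: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the profit-driven team grouping problem when every team must induce a connected subgraph of the social network and each individual joins at most one team. Without the network, a task whose $n\ge 2$ skills each have $K$ holders can be staffed by $\Omega(K/\ln n)$ disjoint teams. We ask how well connected the network must be for this to remain true. We prove that $K$-vertex-connectivity suffices, whatever the size of the network. Some $K$-connected networks admit only $O(1+K/\ln n)$ teams, however abundant the skills are. Our main tool contracts a highly connected graph to a small, highly connected minor while keeping prescribed vertices distinct. The results are existence theorems.

## 1. Introduction

Tang, Yuan, Li and Wang (2016) introduced the TeamGrouping problem. There are $m$ individuals, each holding some of $n$ skills, and a social network on these individuals. A team earns the profit of a task if it holds all the required skills and is socially compatible. We use their first notion of compatibility, under which a team must induce a connected subgraph.

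For one task and no network, they observe that a logarithmic approximation is available from the theory of disjoint set covers. With a network, their rounding loses a factor $\min\{\Delta,2\sqrt m\}$, where $\Delta$ is the size of the largest minimal team. This factor is not bounded in terms of $n$, because teams may need long chains of intermediaries. Yet in their experiments, profit moves toward its network-free level as edges are added. This suggests a question: *how well connected must the network be for the network-free guarantee to return?*

A toy example shows the difficulty. Four unskilled coordinators know each other. Each of the six pairs of coordinators corresponds to a skill, whose 100 holders know only that pair. Ignoring the network, we can form 100 teams with all six skills. A connected team, however, needs three coordinators. Only one can be formed, although the network is 2-connected.

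**Contributions:**

- We prove that a $K$-connected network in which each of $n\ge2$ skills has at least $K$ holders contains $\Omega(K/\ln n)$ disjoint connected teams, each with all the skills (Theorem 3).
- We show that this is tight for all $K$ and $n$, up to a constant factor and rounding (Theorem 1).
- We prove that, for an absolute constant $C$, every $C\kappa$-connected graph has a $\kappa$-connected minor with $O(\kappa^3|T|^3)$ vertices, rooted at any given set $T$ of at least $3\kappa$ vertices (Theorem 2).
- We determine the order of the connectivity that forces $p$ internally disjoint trees with $n\ge3$ prescribed leaves. It is $\Theta(n+p\ln n)$, where the previous bound was $10pn$ (Corollary 2).

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 constructs the teams. Section 5 treats task capacities and load limits, and Section 6 concludes.

| Notation | Meaning |
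|---|---|
| $n,\ m$ | Number of skills, individuals |
| $K,\ \kappa$ | Connectivity before and after a reduction |
| $T$ | Terminals, which contraction must keep distinct |
| $N(B)$ | Boundary of $B$: vertices outside $B$ with a neighbor in $B$ |
| $N[B]$ | $B\cup N(B)$ |

## 2. Related Work

On a complete network our problem is disjoint set cover, where $\Omega(K/\ln n)$ covers exist (Feige et al. 2002, Bagaria et al. 2013).

When the skills are the vertex neighborhoods, teams are connected dominating sets. Censor-Hillel et al. (2017) found $\Omega(K/\ln^2 m)$ disjoint ones, and Censor-Hillel et al. (2014) gave graphs with only $O(1+K/\ln m)$. Theorem 1 adapts their example. Draganić and Krivelevich (2024) ask whether this gap can be closed, which the case $n=m$ of Theorem 3 does. Our main concern is a bound that does not involve $m$.

Such bounds have been studied under the name *pendant tree-connectivity*. Hager (1985) showed that connectivity exponential in $pn$ forces $p$ internally disjoint trees with $n$ prescribed leaves. Maheshwari et al. (2026) reduced this to $10pn$ using linkages. That approach yields $\Omega(K/n)$ teams.

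Böhme et al. (2020) obtain $\kappa$-connected rooted minors for $\kappa\le4$, assuming only that the roots cannot be separated by fewer than $\kappa$ vertices. They show that no assumption of this kind suffices for $\kappa=6$. We assume that the whole graph is well connected.

Several of our steps adapt known ideas. Contracting stars to raise degrees is familiar from Kühn and Osthus (2003). Lemma 2 follows the delete-or-contract argument of Hind and Oellermann (1996). Lemma 3 follows the rooting method of Robertson and Seymour (1995), and its use resembles the rigid separations of Thomas and Wollan (2005). Lemma 6 uses the symmetry argument behind the sampling lemma of Gärtner and Welzl (2001), and the standard uncrossing of isolating cuts. The merging rounds in Lemma 7 are as in Cheriyan and Salavatipour (2007).

## 3. Problem Formulation

**Individuals. Skills. Tasks.** A *$(K,n)$-instance* is a $K$-connected simple graph together with $n\ge2$ skills, each held by at least $K\ge1$ vertices. Until Section 5 there is one task. It requires all the skills and may be performed any number of times.

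**Load.** Each individual joins at most one team.

**Teams.** A *team* is a connected vertex set containing a holder of every skill. Profit is proportional to the number of disjoint teams.

**Theorem 1.** *For all $K\ge1$ and $n\ge2$, some $(K,n)$-instance has only $O(1+K/\ln n)$ disjoint teams. The number of holders of each skill can be arbitrarily large.*

*Proof.* Let $r=\max\{1,\lfloor\log_4 n\rfloor\}$ and $q=\lceil K/r\rceil$. Take a clique consisting of $2r$ groups of $q$ unskilled individuals. For each set of $r$ groups, create a skill with at least $K$ holders, each adjacent to exactly those groups. This uses $\binom{2r}{r}\le n$ skills, and the remaining skills duplicate these. The graph is $rq$-connected.

A team must meet at least one group from every set of $r$ groups, so it meets at least $r+1$ groups. There are therefore fewer than $2q$ disjoint teams. $\square$

**Minors.** A minor is *$T$-rooted* if the vertices of $T$ lie in distinct branch sets. We name these branch sets after their terminals. A branch set holds all the skills of its members, so disjoint teams in a minor give disjoint teams in the original graph.

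We use the standard inequalities

$$|N(B\cap B')|+|N(B\cup B')|\le |N(B)|+|N(B')|,\tag{1}$$

$$|N(B\setminus N[B'])|+|N(B'\setminus N[B])|\le |N(B)|+|N(B')|.\tag{2}$$

We also use Menger's theorem, the Lovász local lemma, and the following results.

- **(F1)** A graph of average degree at least $4r$ has an $(r+1)$-connected subgraph (Mader 1972).
- **(F2)** Let $R$ be an independent set, no two of whose vertices can be separated by fewer than $r$ vertices outside $R$. Any edge with both ends outside $R$ can be either deleted or contracted so that this property persists (Hind and Oellermann 1996, Cheriyan and Salavatipour 2007).
- **(F3)** Sample the vertices of a $K$-connected $m$-vertex graph independently with probability $p$, where $Kp^2/\ln m$ exceeds a sufficiently large constant. With high probability they induce an $\Omega(Kp^2)$-connected graph (Censor-Hillel et al. 2017).
- **(F4)** A $2\ell$-edge-connected multigraph has $\ell$ edge-disjoint spanning trees (Tutte and Nash-Williams; see Schrijver 2003).
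- **(F5)** Matroids on $E$ with rank functions $r_i$ have disjoint bases if $\sum_i\big(r_i(E)-r_i(E\setminus Z)\big)\le|Z|$ for all $Z\subseteq E$ (matroid union; see Schrijver 2003).
- **(F6)** In a digraph, the vertex sets that can be linked by disjoint paths into a fixed set form a matroid (see Schrijver 2003).

## 4. Contraction-Based Grouping

Our construction has three phases. We first contract the network to size polynomial in $nK$, and then to size $O(n^3K)$. Each contraction loses a constant factor in connectivity. We then group the small network at random.

### 4.1. Two Subroutines

The first subroutine raises degrees in a locally sparse graph.

**Lemma 1.** *Let $d$ be a sufficiently large multiple of 20. Suppose every set of at most $3d$ vertices of a graph $F$ spans at most $d^2/1000$ edges. Let $U$ be a set of vertices of degree at least $d$. Then $V(F)$ can be partitioned into clusters, each spanned by a star, such that:*

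1. *the neighborhood of each $u\in U$ meets at least $4d/5$ clusters;*
2. *each cluster contained in $U$ is adjacent to at least $5d/4$ other clusters.*

*Proof.* Call $u\in U$ *low* if its degree is below $3d/2$. A neighbor $v$ of a low vertex $u$ is its *partner* if $v$ is not low or $|N(u)\cup N(v)|\ge3d/2$. Any other neighbor has more than $d/2$ neighbors in $N(u)$, so there are at most $d/250$ of them. Thus $u$ has at least $d/2$ partners.

Each low vertex picks a partner uniformly and independently. Take a minimal set of picked edges that covers the low vertices. Its components are stars. These stars, together with the uncovered vertices as singletons, are the clusters.

We define *test sets* as follows:

- For a low $u$, take $N(u)$.
- For any other $u\in U$, take $3d/2$ of its neighbors.
- For low partners $u,v$, take $3d/2$ vertices of $N(u)\cup N(v)$.

It suffices that every test set $Q$ meets at least $|Q|-d/5$ clusters. Property 1 is then immediate. A cluster inside $U$ contains a vertex that is not low or a pair of low partners, so it is adjacent to at least $1.3d-1\ge5d/4$ others.

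Fix $Q$, and let $Q'$ consist of $Q$ and the picks of its low vertices. Then $|Q'|\le3d$. Expose these picks one at a time, and call a pick a *hit* if it lands in $Q$ or on an earlier pick. Next expose the picks of the low vertices of $Q'\setminus Q$, and call one a hit if it lands in $Q'$.

Suppose there are $h$ hits. The exposed edges inside $Q'$ number at most $|Q'\setminus Q|+h$. They form a graph on $Q'$ with at least $|Q|-h$ components, each of which meets $Q$. Two vertices of $Q$ in the same star lie in the same component. Indeed, if both are leaves, one of them picked the center, so the center lies in $Q'$. Hence $Q$ meets at least $|Q|-h$ clusters.

The conditional probability that $w$ makes a hit is at most $2|N(w)\cap Q'|/d$. By sparsity, these probabilities always sum to at most $d/250$. Thus $\mathbf E[e^h]\le e^{(e-1)d/250}$, and $\Pr[h>d/5]\le e^{-d/6}$.

This event depends only on the picks of the low vertices in $Q$ and of their low neighbors. Each low vertex lies in $O(d^2)$ test sets, so each event shares a pick with $O(d^5)$ others. The local lemma completes the proof. $\square$

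The second subroutine removes everything outside a set of large minimum degree.

**Lemma 2.** *Suppose $H[W]$ has minimum degree at least $2\kappa$, and no set of fewer than $\kappa$ vertices separates two vertices of $W$ in $H$. Then $H$ has a $\kappa$-connected $W$-rooted minor with vertex set $W$.*

*Proof.* We show that any edge $e$ with an end outside $W$ can be deleted or contracted while preserving the hypothesis. Repeating this and deleting isolated vertices proves the lemma.

Suppose both operations fail. Contraction gives a partition $(A,X,B)$ of $V(H)$ with $|X|\le\kappa$, both ends of $e$ in $X$, and no $A$–$B$ edge. Deletion gives a partition $(A',X',B')$ with $|X'|\le\kappa-1$ in which $e$ is the only $A'$–$B'$ edge. Each of $A,B,A',B'$ meets $W$.

Since $|X\cup X'|<2\kappa$, the degree condition gives each of these four sets a vertex of $W$ outside $X\cup X'$. After possibly exchanging $A$ and $B$, both $A\cap A'$ and $B\cap B'$ therefore meet $W$. Neither contains an end of $e$, so their boundaries have total size at most $|X|+|X'|<2\kappa$. One of these boundaries violates the hypothesis. $\square$

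### 4.2. The Contraction Process

Fix an integer $\kappa\ge1$. Let $d=C_0\kappa$, where $C_0$ is a sufficiently large constant divisible by 20. A *hub* is a $(3\kappa+1)$-connected graph with at most $3d$ vertices.

The input is a graph $G$ of minimum degree at least $3d$ and a set $T$ of terminals. We maintain a $T$-rooted minor $H$ and a list, initially empty, of hubs that are subgraphs of $H$. We require:

- **(M)** Every vertex outside the listed hubs has degree at least $60\kappa$.

The process has a *plain* mode and a *guarded* mode. In guarded mode, $G$ is $3\kappa$-connected and $|T|\ge3\kappa$. We then also maintain two properties that hold initially:

- **(G1)** $H$ is $\kappa$-connected.
- **(G2)** Every nonempty terminal-free set $B$ has $|N(B)|\ge3\kappa$.

Call $B$ *tight* if equality holds in (G2).

**Lemma 3.** *Assume (M) and (G2). If $B$ is tight and $Z=N(B)$, then $H[B\cup Z]$ has a $Z$-rooted minor that is a hub.*

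*Proof.* Put $H^*=H[B\cup Z]$. It suffices to find, possibly after contractions inside $B$, a hub that cannot be separated from $Z$ by fewer than $3\kappa$ vertices. We then contract the $3\kappa$ disjoint paths given by Menger's theorem.

A listed hub that meets $B$ lies in $H^*$, because it is $(3\kappa+1)$-connected. It has the required property by (G2).

Otherwise $H[B]$ has minimum degree at least $57\kappa$. Take a minimal nonempty minor of it with at least $24\kappa$ times as many edges as vertices. This minor has a vertex of positive degree at most $48\kappa$, and each of its edges lies in at least $24\kappa$ triangles. Applying (F1) to that vertex's neighborhood gives a $(6\kappa+1)$-connected minor of $H[B]$ with at most $48\kappa$ vertices. Fix its branch sets.

If $|X|\le3\kappa$, the branch sets that avoid $X$ lie in one component $C_X$ of $H^*-X$. Call $X$ a *barrier* if $C_X$ avoids $Z$. By (G2), every barrier has exactly $3\kappa$ vertices. Contract edges inside branch sets as long as this remains true. Afterward, every edge inside a branch set has both ends in some barrier.

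The set $Z$ is a barrier. Choose a barrier $X$ with $C_X$ minimal, and let $X'$ be any barrier. Some branch set avoids $X\cup X'$ and so lies in $C_X\cap C_{X'}$. The boundary of $C_X\cup C_{X'}$ has at least $3\kappa$ vertices, since it would otherwise be a smaller barrier. By (1), $N(C_X\cap C_{X'})$ is a barrier. Minimality gives $C_X\subseteq C_{X'}$.

Thus $C_X$ avoids every barrier, and all branch sets inside it are single vertices. At most $3\kappa$ branch sets meet $X$, so these vertices span a hub. A set $X''$ of fewer than $3\kappa$ vertices misses one of them, which then lies in $C_{X''}$. This component meets $Z$, as required. $\square$

A vertex is *fixed* if it is a terminal, lies in a listed hub, or (in guarded mode) lies in a separator of size $\kappa$. Otherwise it is *free*. A vertex $v$ is *safe* if it lies in a listed hub or $N[v]$ contains more than $60\kappa$ fixed vertices.

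A *step* at an edge $zu$, where $z$ is free, normally contracts $zu$. The exception occurs in guarded mode when $z\in N(B)$ for a tight set $B$. In that case we delete $B$ and insert the hub $J\supseteq N(B)$ from Lemma 3. We list $J$ and unlist the hubs that met $B$. Every old vertex has a natural *image* after a step, except those of a deleted set $B$.

**Lemma 4.** *Suppose the invariants hold before a step. Then:*

1. *in guarded mode, (G1) and (G2) still hold;*
2. *lying in a listed hub, being fixed and being safe all pass to images, and the number of free vertices decreases;*
3. *if the image of $v$ lies outside the listed hubs, each neighbor of $v$ has an image equal or adjacent to that of $v$.*

*Proof.* A violation of (G1) after a contraction would place $z$ in a separator of size $\kappa$. A violation of (G2) would place it on the boundary of a tight set. Both are excluded.

Now suppose $B$ is replaced by $J$. Deleting fewer than $3\kappa$ vertices leaves $J$ connected. A separator of size below $\kappa$ would therefore cut off a set disjoint from $J$. That set had the same boundary before the step, contradicting (G1).

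For the same reason, a set $B'$ violating (G2) must meet $J$, and then $V(J)\subseteq N[B']$. Replace the new vertices of $B'$ by all of $B$. This gives a terminal-free set of the old graph whose boundary lies in $N(B')$, a contradiction. Part 1 follows.

For part 2, consider a separator $X$ of size $\kappa$ in guarded mode. Each component of $H-X$ contains at least $2\kappa$ terminals. This follows from (G2) if the component has a nonterminal, and otherwise from the minimum degree, which exceeds $3\kappa$. Hence the at most $\kappa$ branch sets that meet $X$ still separate two terminals after the step. By (G1), they form a separator of size $\kappa$.

The other assertions follow because fixed vertices are never merged with each other, and a replacement affects only $N[B]$, whose surviving vertices lie in $J$. $\square$

**Lemma 5.** *In either mode, we can reach a graph that satisfies the invariants and has no free vertices. We use only steps and the listing of hubs whose vertices are all free.*

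*Proof.* We work in rounds. Between rounds we maintain the following condition, which holds initially and implies (M):

- **(D)** Unsafe vertices have degree at least $200\kappa$, and unsafe free vertices have degree at least $5d/4$.

Suppose a free vertex exists. A round has three stages.

*Stage 1.* Perform any step. Then list hubs among the free vertices as long as possible. Call the result $H_0$. Let $F$ be the graph induced by its free vertices, and let $U$ be the set of unsafe ones.

An unsafe vertex has lost at most one neighbor and has at most $60\kappa$ fixed neighbors. It therefore has more than $60\kappa$ neighbors in $F$, and at least $d$ if it belongs to $U$. By (F1), any set of at most $3d$ vertices of $F$ spans at most $18\kappa d\le d^2/1000$ edges. Compute clusters by Lemma 1, but do not contract them yet.

*Stage 2.* Consider each unsafe fixed vertex $x$ of $H_0$ in turn. While its image exists, is unsafe, and has not absorbed a vertex of $F$, perform a step at an edge joining it to a free neighbor.

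During this stage, distinct vertices of $F$ have distinct images. By Lemma 4, the closed neighborhood of an unsafe vertex contains more than $60\kappa$ such images. Hence (M) holds. Moreover, one of these images is free, so the required neighbor exists. Afterward, every unsafe vertex is the image of some vertex of $U$.

*Stage 3.* While the ends of some star edge have distinct images, at least one of them free, perform a step at the edge joining those images.

Vertices from different clusters always have distinct images. By Lemmas 1 and 4, every unsafe vertex has degree at least $4d/5-1\ge200\kappa$ throughout. At the end, each free vertex is the image of an entire cluster. If it is unsafe, this cluster lies in $U$, so its degree is at least $5d/4$.

Thus (D) is restored. Every step reduces the number of free vertices, so the process terminates. $\square$

### 4.3. Two Reductions

The first reduction removes the dependence on $m$.

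**Theorem 2.** *Let $G$ be $3\kappa$-connected with minimum degree at least $3C_0\kappa$, and let $T$ be a set of at least $3\kappa$ vertices. Then $G$ has a $\kappa$-connected $T$-rooted minor with $O(\kappa^3|T|^3)$ vertices.*

*Proof.* Let $H$ be the result of the guarded process. We first count the vertices in separators of size $\kappa$. As shown in Lemma 4, each such separator separates two terminals $s,t$.

Fix $s,t$ and $\kappa$ internally disjoint $s$–$t$ paths. Every $s$–$t$ separator of size $\kappa$ consists of one vertex from each path. On one path, let $v_1,\dots,v_r$ be the vertices that lie in such separators, in order from $s$. Choose such a separator $X_i\ni v_i$, and let $A_i$ be the union of the components containing $s$ in $H-X_1,\dots,H-X_i$. By (1) and induction, $|N(A_i)|=\kappa$.

For $1<i<r$, the set $A_{i+1}\setminus N[A_{i-1}]$ contains $v_i$ and has boundary of size at most $2\kappa$. By (G2), it contains a terminal. Each terminal lies in at most two of these sets, and $s,t$ lie in none. Hence $r\le2|T|$. Summing over paths and pairs, at most $\kappa|T|^3$ vertices lie in separators of size $\kappa$.

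Let $W_0$ consist of these vertices and $T$. Every other vertex lies in a hub. Choose $2\kappa$ neighbors of each vertex of $W_0$, and for each chosen neighbor outside $W_0$ add a hub containing it. The resulting set $W$ has $O(\kappa^3|T|^3)$ vertices and induces minimum degree at least $2\kappa$. Apply Lemma 2. $\square$

Grouping at this point would lose a factor $\ln(nK)$. The second reduction removes the $K$ from the logarithm by making hubs share their vertices.

**Lemma 6.** *There is a constant $C$ with the following property. Every $(K,n)$-instance with $m$ vertices and $K\ge C\ln(m+n)$ has a minor that is a $(\kappa,n)$-instance with $\kappa\ge K/C$ and at most $Cn^3\kappa$ vertices.*

*Proof. Step 1: Place the terminals in hubs.* Partition the vertices uniformly at random into $V_1,V_2,V_3$. By (F3) and Chernoff's bound, we can choose $\kappa=\Theta(K)$ and a partition such that:

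- each $V_i$ induces a $3d$-connected graph;
- every vertex has at least $3d$ neighbors in each $V_i$;
- every skill has at least $3d$ holders in $V_1$.

Form $T$ by choosing $3d$ holders of each skill in $V_1$. Thus $3d\le|T|\le3dn$.

Run the plain process on the graph induced by $V_1$. Its nonterminals end up partitioned into hubs, and each terminal has degree at least $60\kappa$. Contract a maximal matching between terminals and nonterminals. Each terminal now either lies in one of these disjoint hubs, in which case we call it *housed*, or has at least $30\kappa$ terminal neighbors.

Add $V_2$ with its inherited edges, obtaining a $3d$-connected graph $H$. If no terminal is housed, put $W=T$ and go to the last paragraph of the proof.

*Step 2: Find one cut that serves most hubs.* A *pocket* is a pair $(A,X)$ of disjoint sets with $A\cap T=\emptyset$ and $N(A)\subseteq X$. It *covers* $A\cup X$, and its *order* is $|X|$. By Menger's theorem, the least order $f(Y)$ of a pocket covering $Y$ equals the maximum number of disjoint $Y$–$T$ paths.

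The *join* of two pockets is obtained by taking the union of their first sets and the union of their covered sets. The *meet* uses intersections. The orders of the join and the meet sum to the orders of the two pockets.

Put $j=\lceil2|T|^2/\kappa^2\rceil$. Starting with $Y_0=\emptyset$, add a hub to $Y_0$ whenever this raises $f(Y_0)$ by more than $\kappa/j$. At most $|T|j/\kappa=O(n^3)$ hubs are added. Write $f_0$ for the final value of $f(Y_0)$.

For each hub $J$, fix a pocket of order at most $f_0+\kappa/j$ that covers $Y_0\cup V(J)$. A join of $i$ such pockets has order at most $f_0+i\kappa/j$, because every meet involved covers $Y_0$.

Draw $j+1$ housed terminals uniformly and independently, and take the pockets of their hubs. Let $(A,Z)$ be the join of the first $j$, and $(A',Z')$ the join of all of them. The set $Z'\setminus Z$ consists of the vertices of $Z'$ covered only by the last pocket. By symmetry,

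$$\mathbf E|Z'\setminus Z|\le\frac{f_0}{j+1}+\frac{\kappa}{j}\le\frac{\kappa^2}{|T|}.$$

By Markov's inequality and averaging, we can fix the first $j$ draws so that at most $\kappa$ choices of the last terminal give $|Z'\setminus Z|>\kappa$. Call those terminals *bad*.

*Step 3: Keep a few hubs.* Keep the hubs in $Y_0$ and those with more than $\kappa$ vertices in $Z$. Let $Z^+$ be the union of $Z$ and the kept hubs. Since $|Z|\le f_0+\kappa$, we have $|Z^+|=O(n^3\kappa)$.

Take $f_0$ disjoint paths from $Y_0$ to $T$, and stop each at its first vertex in $Z$. Shorten each to begin at its last vertex in a kept hub, and contract it. These paths lie in $A$ apart from their ends in $Z$. All but at most $\kappa$ vertices of $Z$ now belong to kept hubs.

*Step 4: Move other hubs onto $Z^+\cup T$.* Let $H'=H-(A\cup Z^+)$. It has no edges to $A$, so Step 3 does not affect it. Boundaries in this step are taken in $H'$.

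Consider a hub $J$ that is not kept and contains a terminal that is outside $Z$ and not bad. The graph $J-Z$ is $(2\kappa+1)$-connected and contains a terminal, so it lies in $H'$. A *region* for $J$ is a terminal-free set $B\subseteq V(H')$ that meets $J$ and has $|N(B)|\le\kappa$. Every region satisfies $V(J)\setminus Z\subseteq N[B]$.

A region exists: take $A'\setminus(A\cup Z^+)$, with the above terminal as the last draw. Let $B_J$ be a region with the smallest boundary and, subject to that, the fewest vertices.

Compare two such hubs $J$ and $J'$. Each has more than $2\kappa$ vertices in $H'$.

- If $B_J$ meets $J'$, then so does $B_J\cap B_{J'}$. Inequality (1) and minimality give $B_{J'}\subseteq B_J$.
- If neither region meets the other hub, then $B_J\setminus N[B_{J'}]$ meets $J$, and symmetrically. Inequality (2) and minimality show that the two regions are disjoint and nonadjacent.

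The distinct inclusion-maximal sets $B_J$ are therefore pairwise disjoint and nonadjacent, and we can treat them separately.

Fix one of them, $B=B_J$, and put $X=N(B)$. Call a subset of $(X\cup Z^+)\setminus A$ *linked* if it has disjoint paths into $V(J)$ whose noninitial vertices lie in $B$. The set $X$ is linked, since otherwise Menger's theorem gives a region with a smaller boundary. Some linked set has size $|V(J)|$: use the connectivity of $H$ to link $V(J)$ into $T$, and stop each path at its first vertex outside $B$.

By (F6), some linked set $Y\supseteq X$ has size $|V(J)|$. Contracting its paths produces a copy of $J$ on $Y$. Omit the nonterminals of $X$ from this copy. What remains lies in $Z^+\cup T$ and has minimum degree at least $2\kappa$. It contains every terminal outside $Z$ of every hub $J'$ with $B_{J'}\subseteq B$.

*Step 5: Restore connectivity.* Let $W$ consist of the kept hubs, the trimmed copies, and the terminals that are not housed. It has $O(n^3\kappa)$ vertices and omits at most $2\kappa$ terminals. It therefore induces minimum degree at least $2\kappa$.

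Each skill has at least $\kappa$ holders in $W$. Add the untouched set $V_3$. Now no set of fewer than $\kappa$ vertices separates two vertices of $W$, and Lemma 2 finishes the proof. $\square$

### 4.4. Randomized Grouping

A *cut* of a hypergraph is a bipartition of its nodes into nonempty sets. A hyperedge crosses it if it meets both sides.

**Lemma 7.** *Suppose a hypergraph has at most $R$ nodes and every cut is crossed by at least $r\ge1$ hyperedges. Keep each hyperedge independently with probability at least $q$. With probability at least $1-2Re^{-qr/12}$, every cut keeps at least $qr/10$ hyperedges.*

*Proof.* We may assume that each probability equals $q$. Consider rounds that each select every hyperedge with probability $1/r$. While there are at least two components, each merges with another in a given round with probability at least $0.6$. The expected number of components in excess of one thus shrinks by a factor $0.7$ per round. Taking $\lfloor qr/2\rfloor$ rounds shows that a sample at rate $q/2$ is disconnected with probability at most $2Re^{-qr/6}$.

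If the sample at rate $q$ has a cut with fewer than $qr/10$ hyperedges, halving it at random disconnects it with probability at least $2^{-qr/10}$. Dividing the two bounds proves the lemma. $\square$

**Lemma 8.** *A $(\kappa,n)$-instance $H$ with at most $\rho\kappa$ vertices has $\Omega(\kappa/\ln(\rho n))$ disjoint teams.*

*Proof.* For a large constant $C_1$, put

$$L=C_1\ln(\rho n),\qquad t=\lfloor\kappa/(4L)\rfloor,\qquad R=100\rho L,\qquad \ell=\lfloor L/800\rfloor.$$

If $t\le1$, the single team $V(H)$ suffices. Otherwise, label the vertices independently. Each vertex is *spare* with probability $1/2$. For each color $c\in\{1,\dots,t\}$, it is a *seed* of color $c$ with probability $p=1/(4t)$, and a *center* of color $c$ with probability $p$. Note that $L\le p\kappa\le2L$. Fix a color $c$.

*Step 1: Seeds.* Let $D_c$ be the set of its seeds. With probability at least $0.9$, the set $D_c$ holds every skill, $|D_c|\le R$, and at most $\kappa/2$ vertices lie outside $N[D_c]$. Indeed, the three failure probabilities are at most $ne^{-L}$, $1/50$ and $2\rho e^{-L}$. Assume all three properties. Every separator of $H[N[D_c]]$ then has at least $\kappa/2$ vertices.

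*Step 2: A forest.* In this graph, contract each component of $H[D_c]$ to a node, and apply (F2) repeatedly. This partitions $N(D_c)$ into connected blocks such that, for every cut of the nodes, at least $\kappa/2$ blocks are adjacent to both sides. Choose a rooted spanning tree in each block. For each $x\in N(D_c)$, choose an adjacent node $a(x)$. All these choices depend only on $D_c$.

For $y\in N(D_c)$, let the hyperedge $e_y$ consist of the nodes adjacent to $y$ and the nodes $a(x)$ for children $x$ of $y$. The hyperedges of a child $x$ and its parent share $a(x)$. A block adjacent to both sides of a cut therefore supplies a crossing hyperedge. Thus every cut is crossed by at least $\kappa/2$ hyperedges.

*Step 3: Centers.* Let $Y_c$ be the set of centers of color $c$ in $N(D_c)$. Define a multigraph $\Gamma_c$ on the components of $H[D_c\cup Y_c]$. Each $x\in N(D_c)\setminus Y_c$ whose parent lies in $Y_c$ gives an edge, joining the component of its parent to that of $a(x)$.

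A cut of $\Gamma_c$ induces a cut of the nodes. If $e_y$ crosses it and $y\in Y_c$, then $y$ has a child $x$ with $a(x)$ on the side opposite to $y$. This child cannot belong to $Y_c$, so it gives a crossing edge. Distinct vertices $y$ have distinct children.

Given $D_c$, Lemma 7 thus makes $\Gamma_c$ at least $(L/20)$-edge-connected, except with probability $2Re^{-L/24}$. Given also $Y_c$, its edges are spare independently with probability at least $1/2$. By Lemma 7 again, its spare edges form an $(L/400)$-edge-connected graph, except with probability $2Re^{-L/480}$. By (F4), they contain $\ell$ edge-disjoint spanning trees. Let $E_c$ be the union of these trees, a set of at most $\ell R$ spare vertices.

*Step 4: Conflicts.* Say that a color *claims* $x$ if the parent of $x$ in that color's forest is a center of that color. Condition on the spare set, all seed sets, and the centers of color $c$. This determines $E_c$ and all the forests. The remaining centers have independent uniform colors among the other $t-1$.

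A given $x$ is therefore claimed by at least $\ell$ other colors with probability at most $\binom{t-1}{\ell}(t-1)^{-\ell}\le1/\ell!$. Call $c$ *good* if Steps 1–3 succeed and this happens for no $x\in E_c$. For large $C_1$, each color is good with probability at least $1/2$. Fix an outcome with at least $t/2$ good colors.

*Step 5: Conflict resolution.* Each spare vertex lies in $E_c$ for at most $\ell$ good colors $c$. Let $Z$ be a set of spare vertices, and let $q_c$ be the number of components of the spanning subgraph of $\Gamma_c$ with edge set $E_c\setminus Z$. Each of the $\ell$ trees loses at least $q_c-1$ edges. Hence

$$\sum_{c\text{ good}}(q_c-1)\le\frac1\ell\sum_{c\text{ good}}|Z\cap E_c|\le|Z|.$$

By (F5), the good colors have spanning trees that use disjoint sets of spare vertices. Adding each such set to $D_c\cup Y_c$ gives disjoint teams. $\square$

### 4.5. Putting It All Together

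**Theorem 3.** *There is an absolute constant $c_0>0$ such that every $(K,n)$-instance has at least $c_0K/\ln n$ disjoint teams.*

*Proof.* The whole vertex set is a team, so we may assume that $K/\ln n$ exceeds any required constant. Form $T$ from $K$ holders of each skill. Theorem 2 gives a minor that is an $(\Omega(K),n)$-instance with $O((nK)^6)$ vertices. This minor satisfies the hypothesis of Lemma 6. Apply that lemma, and then Lemma 8 with $\rho=O(n^3)$. $\square$

**Corollary 1.** *Consider one task on a $K$-connected network, where the rarest skill has $F\ge1$ holders. The network-free optimum and the value of the LP relaxation of Tang et al. both exceed the optimal profit by a factor of at most $O(\max\{1,F/K\}\ln n)$.*

*Proof.* Every team uses a holder of the rarest skill, so both quantities are at most the profit of $F$ teams. Apply Theorem 3 with $\min\{K,F\}$. $\square$

**Corollary 2.** *For $n\ge3$ and $p\ge1$, the connectivity needed to force $p$ internally disjoint trees with any $n$ prescribed leaves is $\Theta(n+p\ln n)$.*

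*Proof.* Let $K=\lceil p\ln n/c_0\rceil$. In an $(n+K)$-connected graph, delete the prescribed vertices and regard their neighborhoods as skills. Theorem 3 gives $p$ teams, each of which yields a tree.

Conversely, $n-2$ of the prescribed vertices may separate the other two, so connectivity $n-2$ does not suffice. For $p\ge2$, take the graph of Theorem 1 with $q=\lfloor p/2\rfloor$, and prescribe $n$ holders covering all the skills. This graph has connectivity $\Omega(p\ln n)$ and fewer than $p$ such trees. $\square$

## 5. Extensions

### 5.1. Task Capacities

Suppose there are several tasks over the $n$ skills, and task $i$ may be performed at most $g_i$ times.

**Corollary 3.** *In a $(K,n)$-instance with $K\ge c_0^{-1}\ln n\sum_i g_i$, all tasks can be performed up to their capacities simultaneously. This is optimal for any nonnegative profits.*

*Proof.* Each team supplied by Theorem 3 can perform any task. $\square$

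### 5.2. Heterogeneous Load Limits

Suppose individual $u$ may serve $f_u\ge1$ times, and the same team may be used repeatedly.

**Corollary 4.** *Suppose every separator of the network, and the set of holders of every skill, has total load limit at least $K\ge2$. Then $\Omega(K/\ln n)$ teams can be formed within the load limits.*

*Proof.* Replace each $u$ by a clique of $f_u$ copies, and join all copies of adjacent individuals. Any separator of the new graph contains all copies of a separator of the original one. The new graph is thus a $(K-1,n)$-instance, and Theorem 3 applies. $\square$

## 6. Conclusion

When each skill has $K$ holders, a $K$-connected network guarantees as many teams as a complete network does in the worst case, up to a constant factor. The size of the network plays no role. We have not optimized the constants or analyzed the running time. We also leave open whether the minor in Theorem 2 can always have $O(|T|)$ vertices.

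## References

- Bagaria, V. K., A. Pananjady, R. Vaze. 2013. Optimally approximating the lifetime of wireless sensor networks. arXiv preprint.
- Böhme, T., J. Harant, M. Kriesell, S. Mohr, J. M. Schmidt. 2020. Rooted minors and locally spanning subgraphs. arXiv:2003.04011.
- Censor-Hillel, K., M. Ghaffari, F. Kuhn. 2014. A new perspective on vertex connectivity. *SODA*.
- Censor-Hillel, K., M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn. 2017. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms* 13.
- Cheriyan, J., M. Salavatipour. 2007. Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3.
- Draganić, N., M. Krivelevich. 2024. Disjoint connected dominating sets in pseudorandom graphs. arXiv:2410.16072.
- Feige, U., M. Halldórsson, G. Kortsarz, A. Srinivasan. 2002. Approximating the domatic number. *SIAM J. Comput.* 32.
- Gärtner, B., E. Welzl. 2001. A simple sampling lemma. *Discrete Comput. Geom.* 25.
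- Hager, M. 1985. Pendant tree-connectivity. *J. Combin. Theory Ser. B* 38.
- Hind, H. R., O. Oellermann. 1996. Menger-type results for three or more vertices. *Congr. Numer.* 113.
- Kühn, D., D. Osthus. 2003. Minors in graphs of large girth. *Random Structures Algorithms* 22.
- Mader, W. 1972. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abh. Math. Sem. Univ. Hamburg* 37.
- Maheshwari, A., K. Murali, M. Smid. 2026. Completely independent Steiner trees. arXiv:2604.19886.
- Robertson, N., P. Seymour. 1995. Graph minors XIII. *J. Combin. Theory Ser. B* 63.
- Schrijver, A. 2003. *Combinatorial Optimization*. Springer.
- Tang, S., J. Yuan, T. Li, Y. Wang. 2016. Profit-driven team grouping in social networks. arXiv:1605.03205.
- Thomas, R., P. Wollan. 2005. An improved linear edge bound for graph linkages. *European J. Combin.* 26.
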